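# On the limits of the PTAS for Correlation Clustering with bounded score ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Correlation Clustering every pair of points carries a similarity score and a dissimilarity score. Bonizzoni, Della Vedova, Dondi and Jiang [J. Comput. System Sci. 74 (2008) 671–696] gave a PTAS for the maximization version when the ratio $W$ between the largest and the smallest score is a constant. We determine how far this hypothesis can be relaxed.

Both the maximization and the minimization version have a randomized approximation scheme running in time $2^{O_\varepsilon(W)}n^2$, which is polynomial for $W=O(\log n)$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent must be linear in $W$, and there is no PTAS for any $W=\omega(\log n)$. For the maximization version, this exponential lower bound is in fact equivalent to Gap-ETH. Under Gap-ETH, a corresponding logarithmic threshold holds for Minimum Consensus Clustering, already on three partitions.

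If only the two scores of each single pair are required to be within a constant ratio $\rho>1$, both versions are APX-hard. Under the Unique Games Conjecture and NP ⊄ BPP, the best approximation factor for the minimization version is then $\Theta(\sqrt{\rho\log\rho})$ for large $\rho$.

## 1. Introduction

Correlation Clustering [4] asks for a partition of $n$ points that fits pairwise information, with no prescribed number of clusters. Each pair $e$ has a similarity $a(e)$ and a dissimilarity $b(e)$. In MAXIMUM CORRELATION CLUSTERING a co-clustered pair earns $a(e)$ and a separated pair earns $b(e)$. In MINIMUM CORRELATION CLUSTERING each pair pays the score that it does not earn.

For arbitrary scores the maximization version is APX-hard [7]. It has a 0.7818-approximation, and factors above 0.802 are hard under the Unique Games Conjecture (UGC) [13]. The minimization version has an $O(\log n)$-approximation [7,10], and every constant factor is hard under UGC [9].

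Bonizzoni et al. [6] used smooth integer programs [2] to obtain a PTAS for the maximization version when any two scores are within a constant ratio. They also proved that MINIMUM CONSENSUS CLUSTERING, where the scores are induced by input partitions, is APX-hard for three partitions. The hypothesis of their PTAS can be weakened in two natural ways, and we give matching upper and lower bounds for both.

The first is to let the ratio $W$ between any two scores, which we call the *global ratio*, grow with $n$. We show that under Gap-ETH a PTAS exists up to $W=O(\log n)$ and no further (Theorems 3.3 and 4.4). The lower bound is a short padding argument, and the main work is to prove that it is tight in two senses. It is matched by an algorithm, even for the harder minimization version. It also cannot be derived from a weaker assumption: if Gap-ETH fails, the maximization version has approximation schemes running in time $2^{\gamma W}$ times a polynomial, for every $\gamma>0$ (Theorem 5.3).

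The algorithm applies to arbitrary nonnegative scores, with $W$ replaced by the largest score divided by the optimal cost per pair. For MINIMUM CONSENSUS CLUSTERING on $k$ partitions it therefore gives a PTAS whenever the optimum is $\Omega(kn^2/\log n)$. Under Gap-ETH this range cannot be enlarged, even for $k=3$.

The closest earlier work is that of Fotakis, Lampis and Paschos [12]. They extend [2] to Max-Cut and related problems of density $1/W$ in time $n^{O_\varepsilon(W)}$, and they prove nearly matching lower bounds under ETH by padding. Related results are the rounding of dense constraint problems in [22] and the algorithms for graphs of low threshold rank [5,16]. The latter already suggest a single-exponential bound for the maximization version.

An error proportional to the total weight does not suffice for minimization, because the total weight can exceed the minimum cost by a factor of order $W$. Additive schemes such as [23] therefore give an exponent at least quadratic in $W$. Relative guarantees were known for a fixed number of clusters on complete unweighted graphs [19]. They were also known, with a factor slightly above two and time $2^{\tilde O(W)}$, for graphs at distance $n^2/W$ from being bipartite [14]. Our scheme has factor $1+\varepsilon$, allows any number of clusters, and has no $\log W$ factor in the exponent. Such a factor would move the threshold.

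The second relaxation is to bound only the ratio between $a(e)$ and $b(e)$ for each pair $e$, which we call the *local ratio* $\rho$. This differs from the model of [17], which compares the weights of different pairs. Here both versions are APX-hard for every $\rho>1$. For the minimization version we prove a lower bound $\Omega(\sqrt{\rho\log\rho})$ under UGC and give a matching algorithm (Theorems 3.6 and 6.1). The guarantee for almost satisfiable instances in [7] (see also [27]) yields only $O(\sqrt\rho\log\rho)$.

Section 2 fixes the notation. Section 3 contains the lower bounds and Section 4 the PTAS. Section 5 proves the equivalence with Gap-ETH, and Section 6 gives the algorithm for bounded local ratio.

## 2. Preliminaries

An instance consists of a set $V$ of $n\ge2$ elements and nonnegative rational scores $a(u,v)$, $b(u,v)$ on unordered pairs. We put $a(v,v)=b(v,v)=0$. Let $T=\sum_e(a(e)+b(e))$. For a partition $\pi$ of $V$ define
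$$\mathrm{cost}(\pi)=\sum_{e\text{ separated}}a(e)+\sum_{e\text{ co-clustered}}b(e),\qquad \mathrm{val}(\pi)=T-\mathrm{cost}(\pi).$$

**Minimum Correlation Clustering.** Minimize $\mathrm{cost}(\pi)$. The optimum is $\mathrm{opt}_{\min}$.

**Maximum Correlation Clustering.** Maximize $\mathrm{val}(\pi)$. The optimum is $\mathrm{opt}_{\max}$.

**Minimum Consensus Clustering.** Given $k$ partitions of $V$, minimize $\mathrm{cost}(\pi)$, where $a(e)$ is the number of input partitions that co-cluster $e$ and $b(e)=k-a(e)$.

The costs of the two trivial partitions add up to $T$, so $\mathrm{opt}_{\min}\le T/2\le\mathrm{opt}_{\max}$. Consequently
$$\mathrm{cost}(\pi)\le(1+\varepsilon)\,\mathrm{opt}_{\min}\quad\text{implies}\quad \mathrm{val}(\pi)\ge(1-\varepsilon)\,\mathrm{opt}_{\max}.\tag{1}$$

**Definition 2.1.** Let $w_{\max}$ and $w_{\min}$ be the largest and the smallest score of a pair of distinct elements. If $w_{\min}>0$, the *global ratio* is $w_{\max}/w_{\min}$, and the *local ratio* is the maximum of $a(e)/b(e)$ and $b(e)/a(e)$ over all pairs $e$. If $\mathrm{opt}_{\min}>0$, the *sparsity* is $w_{\max}\binom n2/\mathrm{opt}_{\min}$.

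Every pair pays at least $w_{\min}$, so the sparsity is at most the global ratio.

Algorithms are randomized and succeed with probability at least $2/3$. We use the following two hypotheses.

**Gap-ETH** [11,22]. There are $\beta,\gamma>0$ such that no algorithm running in time $O(2^{\gamma m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\beta m$ clauses.

**UGC** [20,21]. A unique game is a left-regular bipartite graph with a permutation $\sigma_{uv}$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies the edge $uv$ if $\Lambda(v)=\sigma_{uv}(\Lambda(u))$. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games in which a $1-\zeta$ fraction of the edges can be satisfied from games in which at most a $\zeta$ fraction can.

A proof of UGC has been announced in [25]. We keep it as an explicit assumption.

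The reductions from MAX-3SAT to independent set on cubic graphs [1,26] increase the size by a constant factor and shift the optimum by a known amount. This gives the following standard fact.

**Lemma 2.2.** *Under Gap-ETH there are $\beta_0,\gamma_0>0$ such that no algorithm running in time $O(2^{\gamma_0h})$ estimates the independence number $\alpha(G)$ of a cubic graph $G$ on $h$ vertices with additive error $\beta_0h$.*

Finally, let $X,Y$ be standard Gaussians with correlation $c$. For $\mu=\Pr[X\ge t]$ we write $\Gamma_c(\mu)=\Pr[X\ge t,\ Y\ge t]$.

## 3. Inapproximability of Correlation Clustering

### 3.1. Beyond a logarithmic global ratio

Given a cubic graph $G$ on $h$ vertices, define an instance $I(G)$ on the vertices of $G$ and one further element $o$. Put $a(o,v)=1$ for every vertex $v$, and $b(u,v)=1$ for every edge $uv$. All other scores are zero. Thus $T=5h/2$.

**Lemma 3.1.** *The minimum cost of $I(G)$ is $h-\alpha(G)$.*

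**Proof.** Let $S$ be the set of vertices co-clustered with $o$, and let $e(S)$ be the number of edges inside $S$. The cost is at least $h-|S|+e(S)$. Deleting one end of each edge inside $S$ shows that $|S|-e(S)\le\alpha(G)$. Equality is attained when $S$ is a maximum independent set and all other vertices are singletons. □

An *$M$-fold blow-up* of an instance replaces each element by $M$ copies. Copies of different elements inherit their scores, and two copies of the same element have $b=0$.

**Lemma 3.2.** *An $M$-fold blow-up multiplies the minimum cost by $M^2$.*

**Proof.** Keeping the copies of each element together gives the upper bound. Conversely, take any partition of the blow-up and choose one copy of each element independently and uniformly. The induced partition has expected cost at most $M^{-2}$ times the cost of the given one. □

**Theorem 3.3.** *Assume Gap-ETH. There are $\varepsilon_1,\gamma_1>0$ such that the following holds for each of these problems:*

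- *MAXIMUM CORRELATION CLUSTERING with global ratio at most $W$;*
- *MINIMUM CORRELATION CLUSTERING with global ratio at most $W$;*
- *MINIMUM CONSENSUS CLUSTERING on three partitions with sparsity at most $W$.*

*(a) No algorithm with relative error $\varepsilon_1$ runs in time $2^{\gamma_1W}$ times a polynomial.*

*(b) If $W=W(n)$ and $W(n)/\log n\to\infty$, no algorithm with relative error $\varepsilon_1$ runs in polynomial time.*

**Proof.** Let $G$ be a cubic graph on $h$ vertices and let $M\ge1$. For each problem we construct an instance with the following properties, where $A$ is an absolute constant:

- $M\le n\le AhM$;
- the global ratio, or the sparsity, is at most $Ah$;
- the optimum equals $K\pm U\alpha(G)$ for known numbers $K$ and $U$, and is at most $AhU$.

For the first two problems, take the $M$-fold blow-up of $I(G)$ with both scores zero between copies of the same element. Multiply all scores by $h$ and then add 1 to each. The global ratio is $h+1$ and $n=(h+1)M$. By Lemmas 3.1 and 3.2,
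$$\mathrm{opt}_{\min}=\binom n2+hM^2\bigl(h-\alpha(G)\bigr),\qquad \mathrm{opt}_{\max}=\binom n2+hM^2\Bigl(\frac{3h}2+\alpha(G)\Bigr).$$
So we may take $U=hM^2$.

For the third problem we use the reduction of [6, Section 3.2 and Theorem 3.19]. It produces three partitions of $O(h)$ elements, with sets of bounded size, whose optimum is
$$\sum_e a(e)-\Bigl(40h+\frac{9h}2+\alpha(G)\Bigr).$$
This is $O(h)$. It is also at least $h$, because each of the $h$ vertex gadgets contains a pair on which the inputs disagree. Replace every element by $M$ copies in all three partitions. By Lemma 3.2 the optimum is multiplied by $U=M^2$, and the sparsity is $O((hM)^2/(hM^2))=O(h)$.

In each case, a solution with relative error $\varepsilon_1=\beta_0/A$ determines $\alpha(G)$ with additive error $\beta_0h$. Taking $M=1$ and $\gamma_1=\gamma_0/(2A)$, we obtain (a) from Lemma 2.2.

For (b), suppose that constructing the instance and running the algorithm takes time $O(n^d)$. Choose $M=\lceil2^{\gamma_0h/(2d)}\rceil$. Then $\log n=\Omega(h)$, so $Ah\le W(n)$ for all large $h$, and the algorithm applies. The time is $2^{\gamma_0h/2}h^{O(1)}$, contradicting Lemma 2.2. □

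### 3.2. Bounded local ratio

**Observation 3.4.** *For every $\rho>1$, both versions of CORRELATION CLUSTERING are APX-hard on instances of local ratio at most $\rho$.*

Indeed, we may assume that $\rho$ is rational. In $I(G)$ replace the score pairs $(1,0)$, $(0,1)$ and $(0,0)$ by $(\rho,1)$, $(1,\rho)$ and $(h^{-2},h^{-2})$. The new cost of a partition is a fixed quantity $O(h)$ plus $\rho-1$ times its old cost. Since $\alpha(G)\ge h/4$, the proof of Lemma 3.1 gives an L-reduction from independent set on cubic graphs to either version.

To obtain the dependence on $\rho$ we follow the reduction scheme of [21]. As in [13], we apply a Gaussian bound to each cluster separately.

For $f:[Q]^R\to[0,1]$ let $\mathrm{Stab}_{1-\eta}(f)=\mathbb E[f(x)f(y)]$. Here $x$ is uniform, and $y$ is obtained from $x$ by resampling each coordinate independently with probability $\eta$. Let $\mathrm{Inf}_i^{\le d}(f)$ be the degree-$d$ influence of coordinate $i$. It is convex in $f$, and its sum over $i$ is at most $d$.

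We use the theorem of Mossel, O'Donnell and Oleszkiewicz [24, Theorem 4.4]. For all $Q\ge2$, $\eta\in(0,1)$ and $\xi>0$ there are $d$ and $\tau>0$, independent of $R$, such that
$$\max_i\mathrm{Inf}^{\le d}_i(f)\le\tau\quad\text{implies}\quad \mathrm{Stab}_{1-\eta}(f)\le\Gamma_{1-\eta}(\mathbb Ef)+\xi.\tag{2}$$

**Lemma 3.5.** *For small $\eta>0$ there is $g=\Theta(\sqrt{\eta\log(1/\eta)})$ such that $\mu-\Gamma_{1-\eta}(\mu)\ge g\mu$ for all $\mu\le\eta^{1/4}$.*

**Proof.** Define $t_0$ by $\Pr[X\ge t_0]=\eta^{1/4}$, so that $t_0=\Theta(\sqrt{\log(1/\eta)})$. Let $\mu=\Pr[X\ge t]$ with $t\ge t_0$. Write $Y=(1-\eta)X+\sqrt{2\eta-\eta^2}\,Z$, where $Z$ is a standard Gaussian independent of $X$.

If $t\le X\le t+\sqrt\eta$ and $Z<-1$, then $Y<t$. Moreover, $\Pr[X>t+\sqrt\eta]\le e^{-t\sqrt\eta}\mu$. So $g=(1-e^{-t_0\sqrt\eta})\Pr[Z<-1]$ has the required property. □

**Theorem 3.6.** *Assume UGC. There is an absolute constant $c_0>0$ such that, for every sufficiently large constant $\rho$, it is NP-hard to approximate MINIMUM CORRELATION CLUSTERING with local ratio at most $\rho$ within a factor $c_0\sqrt{\rho\log\rho}$.*

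**Proof.** We may assume that $\rho$ is an integer. Put $Q=\rho$ and $\eta=1/\rho$, and take $g\le\eta^{1/4}$ from Lemma 3.5. Take $d,\tau$ from (2) with $\xi=g/(2Q)$. Start from a unique game with $\zeta<\min\{\eta/4,\ \tau^2/(8Qd)\}$.

The elements of the instance are the pairs $(v,x)$, where $v$ is a right vertex and $x\in[Q]^R$. For an edge $uv$, let $x^{uv}$ be the string whose coordinate $\sigma_{uv}(i)$ equals $x_i$.

We define two tests. Both choose a uniform left vertex $u$, independent uniform neighbors $v,w$ of $u$, and a uniform $x$. Both output the elements $(v,x^{uv})$ and $(w,y^{uw})$.

- In the *positive* test, $y$ is obtained from $x$ by resampling each coordinate with probability $\eta$. The test fails if the two elements are separated.
- In the *negative* test, $y$ is uniform and independent of $x$. The test fails if the two elements are co-clustered.

For a pair $e$ of distinct elements, let $p^+(e)$ and $p^-(e)$ be the probabilities that the two tests output $e$. Set
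$$a=\rho p^++p^-+n^{-2},\qquad b=p^++\rho p^-+n^{-2}.$$
The local ratio is at most $\rho$. We have $\mathrm{cost}(\pi)=B+(\rho-1)\,\mathrm{err}(\pi)$, where $B\in[0,3]$ does not depend on $\pi$ and
$$\mathrm{err}(\pi)=\sum_{e\text{ separated}}p^+(e)+\sum_{e\text{ co-clustered}}p^-(e).$$

Suppose first that $\Lambda$ satisfies a $1-\zeta$ fraction of the edges. Cluster the elements $(v,x)$ according to $x_{\Lambda(v)}$. Then $\mathrm{err}\le\eta+1/Q+4\zeta\le3\eta$, so the cost is at most 6.

Now suppose that no labeling satisfies more than a $\zeta$ fraction, and let $\pi$ be any partition. Give each cluster an independent uniform color in $[Q]$. Two different clusters receive the same color with probability $\eta$. The negative test outputs the same element twice with probability at most $\eta$. Hence for some coloring, the two failure probabilities of the partition into color classes have sum $F\le\mathrm{err}(\pi)+2\eta$.

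Let $f_v^c(x)$ indicate that $(v,x)$ has color $c$. For a left vertex $u$ put $f_u^c(x)=\mathbb E_v f_v^c(x^{uv})$, averaging over the neighbors of $u$, and let $\mu_u^c=\mathbb Ef_u^c$. Then
$$F=\mathbb E_u\sum_c\Bigl(\mu_u^c-\mathrm{Stab}_{1-\eta}(f_u^c)+(\mu_u^c)^2\Bigr).\tag{3}$$
Note that $\mathrm{Stab}_{1-\eta}(f_u^c)\le\mu_u^c$ always holds.

Call $u$ *influential* if $\mathrm{Inf}_i^{\le d}(f_u^c)>\tau$ for some $i$ and $c$, and label it with such an $i$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ have $\mathrm{Inf}^{\le d}_{\sigma_{uv}(i)}(f_v^c)\ge\tau/2$. Each $v$ has at most $2Qd/\tau$ coordinates with influence at least $\tau/2$ on some $f_v^c$. Label $v$ with a random one of them, if there is any. If half of the left vertices were influential, this labeling would satisfy an expected fraction at least $\tau^2/(8Qd)>\zeta$ of the edges. So at least half are not influential.

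Fix a non-influential $u$. If $\mu_u^c\le\eta^{1/4}$, the term of color $c$ in (3) is at least $g\mu_u^c-\xi$, by (2) and Lemma 3.5. Otherwise it is at least $(\mu_u^c)^2\ge g\mu_u^c$. The sum over $c$ is therefore at least $g-Q\xi=g/2$. Thus $F\ge g/4$, and
$$\mathrm{cost}(\pi)\ge(\rho-1)(g/4-2\eta)=\Omega(\sqrt{\rho\log\rho}).\qquad\square$$

## 4. The PTAS

In this section the scores are arbitrary nonnegative numbers, scaled so that $w_{\max}=1$. A *labeling* $x$ of $V$ represents the partition into classes of equal label. Let $\kappa(u,c;v,c')$ equal $b(u,v)$ if $c=c'$, and $a(u,v)$ otherwise. For labelings $x,y$ put
$$\langle x,y\rangle=\mathbb E_{u,v}\,\kappa(u,x(u);v,y(v)),\qquad C(x)=\langle x,x\rangle,$$
where $u,v$ are independent and uniform in $V$. This form is symmetric and takes values in $[0,1]$, and $C(x)=2\,\mathrm{cost}(x)/n^2$. Fix an optimal partition $\pi^*$ and let $C^*=C(\pi^*)$.

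A good solution may need about $W$ clusters, so guessing the clusters of $W$ sampled elements would cost $2^{\Theta(W\log W)}$. To avoid this, we first give each element a list of admissible labels whose average length does not depend on $W$. We then choose from the lists by a greedy rule.

### 4.1. Short lists

Draw independent uniform *seeds* $t_1,\dots,t_s\in V$. Join $i,j\in[s]$ by an *edge* with probability $a(t_i,t_j)$. Join each $v\in V$ to each $i\in[s]$ by a *link* with probability $a(v,t_i)$. Given the seeds, all these choices are independent.

A partition $\mathcal P$ of $[s]$ defines lists as follows. The list $L(v)$ consists of the parts of $\mathcal P$ to which $v$ has a link, together with one private label that belongs to no other list.

Call an edge or a link *good* if its two elements are co-clustered in $\pi^*$, and *bad* otherwise. Let $\mathcal P^*$ be the partition of $[s]$ into the connected components of the good edges.

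Define a labeling $x^*$. Among the parts of $\mathcal P^*$ to which $v$ has a good link, $x^*(v)$ is the one containing the smallest index. If $v$ has no good link, $x^*(v)$ is its private label. Then $x^*$ respects the lists of $\mathcal P^*$, and it refines $\pi^*$.

The next lemma is a vertex-sampling analogue of the edge-sampling lemma of Karger, Klein and Tarjan [18].

**Lemma 4.1.**

1. *$\mathbb E\,C(x^*)\le C^*+2/s$.*
2. *The expected average length of the lists of $\mathcal P^*$ is at most $3+sC^*$.*
3. *The expected number of bad edges is at most $s^2C^*/2$.*

**Proof.** Let $H_m$ denote the graph of good edges on $m$ random seeds.

(1) Since $x^*$ refines $\pi^*$, we have $C(x^*)\le C^*+Z$, where
$$Z=\mathbb E_{u,v}\bigl[a(u,v)\,\mathbf 1\{u,v\text{ are co-clustered in }\pi^*\text{ and }x^*(u)\ne x^*(v)\}\bigr].$$
Draw $H_{s+2}$ and a uniform ordered pair $(i,j)$ of distinct vertices. Let $i,j$ play the roles of $u,v$, and let the other vertices, in their order, play the roles of the seeds. Then $\mathbb EZ$ is the probability that $ij$ is an edge of $H_{s+2}$ and that $i,j$ receive different labels. The case $u=v$ contributes to neither quantity, because $a(v,v)=0$.

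In each component of $H_{s+2}$ fix a breadth-first search tree rooted at its smallest vertex. Suppose that $ij$ is an edge outside these trees. Neither end is the root, since all edges at the root are tree edges. Neither end is an ancestor of the other, since their depths differ by at most one. Hence the tree path from $i$ to the root avoids $j$, and the tree path from $j$ to the root avoids $i$.

So both $i$ and $j$ have a good link to the component of seeds that contains the root. The root is the smallest index that either can reach, so both take this component as their label. Only tree edges can therefore contribute, and
$$\mathbb EZ\le(s+1)\Big/\binom{s+2}2\le\frac2s.$$

(2) Fix a spanning forest of $H_{s+1}$. Every component of $H_{s+1}-i$ that is adjacent to $i$ is joined to $i$ by a forest edge. The average degree of a forest is below 2. Hence a uniform element has good links to at most 2 parts of $\mathcal P^*$ in expectation. Each of its $s$ possible links is present and bad with probability at most $C^*$. The private label adds 1.

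(3) Each pair of seeds forms a bad edge with probability at most $C^*$. □

**Lemma 4.2.** *Given the edges and an integer $B$, one can list, in time $2^{s+B}s^{O(1)}$, at most $2^{s+B}$ partitions of $[s]$ that include $\mathcal P^*$ whenever there are at most $B$ bad edges.*

**Proof.** Take a string of $s+B$ bits. Start from singletons and scan the edges in a fixed order. Whenever an edge joins two different current parts, read the next bit and merge the two parts if it is 1. Discard the string if it runs out of bits.

Answering 1 for good edges and 0 for bad edges produces $\mathcal P^*$. This uses at most $s-1$ ones and at most $B$ zeros. □

### 4.2. Choosing from the lists

The next procedure is a variant of the greedy method of Mathieu and Schudy [23], which was analyzed there for additive error. We give the guessed labels slightly more weight than the labels that will replace them. This cancels the cross terms in the analysis and yields a relative guarantee.

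**Algorithm 1.** EXTEND

1. Input: lists $L(v)$; an integer $r$; $\lambda\in(0,1]$; independent uniform elements $u_1,\dots,u_{2r}$ with labels $c_1,\dots,c_{2r}$.
2. Draw independent uniform elements $w_1,\dots,w_r$.
3. For $i=1,\dots,r$, put $n_i=\lceil(1+\lambda)(r-i)\rceil$. For every $v$, let $y_i(v)$ be the first label $c\in L(v)$ minimizing
$$\widehat\Phi_i(v,c)=\sum_{j\le n_i}\kappa(v,c;u_j,c_j)+\sum_{j<i}\kappa(v,c;w_j,y_j(w_j)).$$
4. For every $v$ independently, choose a uniform $i\in[r]$ and set $y(v)=y_i(v)$.
5. Return $y$.

**Lemma 4.3.** *Suppose that the lists have average length at most $\ell$. Let $x$ be a fixed labeling that respects them, and let $c_j=x(u_j)$ for all $j$. Then*
$$\mathbb E\,C(y)\le(1+\lambda)^2C(x)+\frac5r+\frac{4\ln\ell}{\lambda r}.$$

**Proof.** Expose $u_1,\dots,u_{2r},w_1,\dots,w_r$ in this order. The labeling $y_j$ is determined before $w_j$ is exposed. Hence the conditional means of the terms of $\widehat\Phi_i(v,c)$ add up to
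$$\Phi_i(v,c)=n_i\,\mathbb E_u\kappa(v,c;u,x(u))+\sum_{j<i}\mathbb E_w\kappa(v,c;w,y_j(w)).$$

A random variable $\xi\in[0,1]$ with mean $p$ satisfies
$$\mathbb Ee^{-\lambda\xi}\le1-(1-e^{-\lambda})p\le e^{-\lambda p/(1+\lambda)}.$$
Applying this conditionally to each term gives, for fixed $i$, $v$ and $c$,
$$\mathbb E\exp\Bigl(\frac\lambda{1+\lambda}\Phi_i(v,c)-\lambda\widehat\Phi_i(v,c)\Bigr)\le1.$$
Sum over $c\in L(v)$, keep only the term $c=y_i(v)$, and apply Jensen's inequality. This gives
$$\mathbb E\,\Phi_i(v,y_i(v))\le(1+\lambda)\,\mathbb E\,\widehat\Phi_i(v,y_i(v))+\frac2\lambda\ln|L(v)|.$$

By the choice of $y_i(v)$,
$$\mathbb E\,\widehat\Phi_i(v,y_i(v))\le\mathbb E\,\widehat\Phi_i(v,x(v))=\mathbb E\,\Phi_i(v,x(v)).$$
Averaging over $v$ and using the concavity of the logarithm, we obtain
$$\mathbb E\Bigl[n_i\langle y_i,x\rangle+\sum_{j<i}\langle y_i,y_j\rangle\Bigr]\le(1+\lambda)\,\mathbb E\Bigl[n_iC(x)+\sum_{j<i}\langle x,y_j\rangle\Bigr]+\frac{2\ln\ell}\lambda.$$

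Now sum over $i$. The nonnegative quantity $\langle x,y_j\rangle$ has coefficient $n_j$ on the left and $(1+\lambda)(r-j)\le n_j$ on the right, so it can be dropped from both sides. Since $\sum_in_i\le(1+\lambda)r^2/2+r$ and $C(x)\le1$,
$$\mathbb E\sum_{j<i\le r}\langle y_i,y_j\rangle\le(1+\lambda)^2\frac{r^2}2C(x)+2r+\frac{2r\ln\ell}\lambda.$$

Given $y_1,\dots,y_r$, the expectation of $C(y)$ is $r^{-2}\sum_{i,j}\langle y_i,y_j\rangle$. The terms with $i=j$ contribute at most $1/r$, and the lemma follows. □

**Theorem 4.4.** *Given $\varepsilon\in(0,1]$, a number $W$, and an instance of sparsity at most $W$, one can find with probability at least $2/3$ a partition $\pi$ with*
$$\mathrm{cost}(\pi)\le(1+\varepsilon)\,\mathrm{opt}_{\min}\qquad\text{and}\qquad\mathrm{val}(\pi)\ge(1-\varepsilon)\,\mathrm{opt}_{\max},$$
*using $2^{O(W\varepsilon^{-2}\log^2(2/\varepsilon))}\,n^2$ arithmetic operations. In particular this holds for instances of global ratio at most $W$.*

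**Proof.** We have $1/(2W)\le C^*\le1$. The algorithm tries all $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge1/(2W)$. For each of them it sets
$$s=\Bigl\lceil\frac1{\varepsilon\delta}\Bigr\rceil,\qquad B=\Bigl\lceil\frac{20}{\varepsilon^2\delta}\Bigr\rceil,\qquad\ell=\frac{50}\varepsilon,\qquad r=\Bigl\lceil\frac{\ln\ell}{\varepsilon^2\delta}\Bigr\rceil,\qquad\lambda=\varepsilon.$$
It draws the seeds, edges and links, and independently $u_1,\dots,u_{2r}$. For each partition from Lemma 4.2 it forms the lists. If $\prod_j|L(u_j)|\le10\,\ell^{2r}$, it runs EXTEND for all choices of $c_j\in L(u_j)$. It returns the cheapest partition found.

For each $\delta$ there are at most $10\cdot2^{s+B}\ell^{2r}$ calls. Each call, including the evaluation of its result, takes $(rs)^{O(1)}n^2$ operations. This gives the stated time.

Consider the value of $\delta$ with $C^*\le\delta<2C^*$. By Lemma 4.1 and Markov's inequality, with probability at least $7/10$ all of the following hold:

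- $C(x^*)\le C^*+20\varepsilon\delta$;
- the lists of $\mathcal P^*$ have average length at most $\ell$;
- there are at most $B$ bad edges, so $\mathcal P^*$ is tried.

Condition on such an outcome. The expectation of $\prod_j|L(u_j)|$ is at most $\ell^{2r}$, so the bound on this product fails with probability at most $1/10$. By Lemma 4.3, the call with $c_j=x^*(u_j)$ would return $y$ with
$$\mathbb E\,C(y)\le(1+3\varepsilon)(C^*+20\varepsilon\delta)+9\varepsilon\delta\le C^*+100\,\varepsilon\delta.$$
Since $C(y)\ge C^*$, the probability that $C(y)>C^*+1000\,\varepsilon\delta$ is at most $1/10$.

Thus with probability at least $1/2$ we find a partition of cost at most $(1+2000\varepsilon)\,\mathrm{opt}_{\min}$. Run the algorithm twice and rescale $\varepsilon$. The bound on the value follows from (1). □

Theorems 3.3 and 4.4 together locate the threshold.

**Corollary 4.5.** *Both versions of CORRELATION CLUSTERING have a randomized PTAS for global ratio $O(\log n)$. MINIMUM CONSENSUS CLUSTERING has a randomized PTAS for sparsity $O(\log n)$. Under Gap-ETH, none of these statements holds with a bound $\omega(\log n)$, the last one not even for three partitions.*

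## 5. A faster scheme if Gap-ETH fails

We now prove a converse of Theorem 3.3(a) for the maximization version. We first describe a nearly optimal partition by $O(W)$ bits, in such a way that each element reads only a constant number of them. The division into batches follows Goldreich, Goldwasser and Ron [15].

**Lemma 5.1.** *Let $q$ be a fixed power of two. Given an instance of global ratio at most $W$, one can sample in polynomial time functions $h_v:[q]^N\to[q]$ for $v\in V$, where $N=2q^4\lceil W\rceil$, with the following properties. Each $h_v$ depends on at most $q^4$ coordinates. With probability at least $9/10$, there is a $z$ such that the labeling $v\mapsto h_v(z)$ has value at least $\mathrm{opt}_{\max}-80T/q$. Here the time is polynomial in $W$ and the input length.*

**Proof.** Put $w=a+b$ and $d(v)=\sum_uw(v,u)$. The bound on the global ratio gives $w(v,u)\le2Wd(v)/n$. Let $p(v,c;u,c')$ equal $a(v,u)$ if $c=c'$, and $b(v,u)$ otherwise.

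Assign the elements independently and uniformly to batches $V_1,\dots,V_q$. For each batch $i$ draw $s=2q^3\lceil W\rceil$ independent uniform elements $t_{i1},\dots,t_{is}$, and create a coordinate $z_{ij}$ for each of them. For $v\in V_i$, put each $j\in[s]$ into a set $J(v)$ independently with probability
$$\frac{q^3\,n\,w(v,t_{ij})}{s\,d(v)}\le1.$$
Then $\mathbb E|J(v)|=q^3$. If $|J(v)|>q^4$, which has probability at most $1/q$, let $h_v$ be constant. Otherwise let $h_v(z)$ be the first color $c$ maximizing
$$G(v,c)=\frac{d(v)}{q^3}\sum_{j\in J(v),\ t_{ij}\notin V_i}\frac{p(v,c;t_{ij},z_{ij})}{w(v,t_{ij})}.$$

Let $\mathrm{val}'$ denote the value earned on pairs that lie in different batches. Obtain $x_0$ by coloring the clusters of an optimal partition independently and uniformly with $q$ colors. Then $\mathbb E\,\mathrm{val}'(x_0)\ge\mathrm{opt}_{\max}-2T/q$. For $i=1,\dots,q$, set $z_{ij}=x_{i-1}(t_{ij})$, and obtain $x_i$ from $x_{i-1}$ by recoloring each $v\in V_i$ with $h_v(z)$.

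Condition on the batches and on $x_{i-1}$, which do not depend on the samples drawn for batch $i$. For $v\in V_i$, the quantity $G(v,c)$ is then a sum of independent terms. Its mean is $\sum_{u\notin V_i}p(v,c;u,x_{i-1}(u))$, and its variance is at most $d(v)^2/q^3$. The largest deviation from the mean over the $q$ colors therefore has expectation at most $d(v)/q$.

Including the case $|J(v)|>q^4$, recoloring $v$ lowers $\mathrm{val}'$ by at most $3d(v)/q$ in expectation. These changes add up over $v\in V_i$, because $\mathrm{val}'$ ignores the pairs inside $V_i$. Since $\sum_vd(v)=2T$, we get
$$\mathbb E\,\mathrm{val}(x_q)\ge\mathrm{opt}_{\max}-8T/q.$$
Finally, $x_q(v)=h_v(z)$ for all $v$. Markov's inequality applied to $\mathrm{opt}_{\max}-\mathrm{val}(x_q)$ completes the proof. □

The passage to perfect completeness in the next proof uses an idea of Bafna and Vyas [3].

**Lemma 5.2.** *Suppose that Gap-ETH fails, and fix $K$ and $\varepsilon,\gamma>0$. Let $F$ be a given convex combination of functions $\{0,1\}^N\to[0,1]$, each depending on at most $K$ variables. Then a point $z$ with $F(z)\ge\max F-\varepsilon$ can be found, with probability at least $9/10$, in time $2^{\gamma N}$ times a polynomial.*

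**Proof.** We may assume that $N$ is large. Put $g=\lceil2/\gamma\rceil$ and $\xi=\varepsilon/(4g)$. We first show how to distinguish $\max F\ge t$ from $\max F\le t-2\xi$.

Choose $\eta\in(0,1/100]$ with $(1-\eta)^{-1}\le2^{\gamma/8}$, and an integer $R$ with $e^{-2R\xi^2}\le\eta$. A *test* draws $R$ independent terms of $F$ according to their coefficients. It accepts $z$ if their average at $z$ is at least $t-\xi$. Draw $N$ independent tests. Hoeffding's inequality gives the following.

- If $\max F\ge t$, then all tests accept a fixed maximizer with probability at least $(1-\eta)^N$.
- If $\max F\le t-2\xi$, then the probability that some $z$ is accepted by at least half of the tests is at most $2^N2^N\eta^{N/2}\le0.4^N$.

A test reads at most $RK$ bits. It can therefore be expressed by at most $D$ clauses of a 3-CNF formula with private auxiliary variables, where $D$ is a constant. Consider the conjunction of these clauses over all tests. It is satisfiable if some $z$ passes every test. If every $z$ fails at least half of the tests, then every assignment violates at least a $1/(2D)$ fraction of the clauses.

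Since Gap-ETH fails, these two cases can be distinguished in time $O(2^{\gamma N/8})$. Repeating $O(N)$ times reduces the error probability to $4^{-N}$.

Perform this whole experiment $\lceil N(1-\eta)^{-N}\rceil$ times, and answer "$\max F\ge t$" if any of the formulas is declared satisfiable. In both cases the error probability is $2^{-\Omega(N)}$. Trying all multiples $t$ of $\xi$ in $[0,1]$ estimates $\max F$ within $2\xi$, in time $2^{\gamma N/4}$ times a polynomial. Taking the median of $O(N)$ estimates reduces the error probability to $4^{-N}$.

To find $z$, divide the variables into $g$ blocks of size at most $\lceil N/g\rceil$. For each block in turn, try all its assignments, estimate the maximum of each restricted function, and keep the assignment with the best estimate. Each block loses at most $4\xi$, so the total loss is at most $\varepsilon$. Only $O(2^{\gamma N/2})$ estimates are needed, which gives both the time bound and the success probability. □

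**Theorem 5.3.** *The following statements are equivalent.*

1. *Gap-ETH holds.*
2. *There are $\varepsilon,\gamma>0$ such that MAXIMUM CORRELATION CLUSTERING with global ratio $W$ has no $(1-\varepsilon)$-approximation algorithm running in time $2^{\gamma W}$ times a polynomial.*

**Proof.** Theorem 3.3(a) shows that (1) implies (2).

Suppose that Gap-ETH fails, and fix $\varepsilon,\gamma>0$. Apply Lemma 5.1 with $q\ge320/\varepsilon$, and write $z$ in binary, using $O_\varepsilon(W)$ bits. Let $F(z)$ be the value of the labeling $v\mapsto h_v(z)$, divided by $T$. This is a convex combination, with coefficients $w(e)/T$, of $[0,1]$-valued functions that each depend on $O_\varepsilon(1)$ bits.

Lemma 5.2, applied with a small enough exponent, maximizes $F$ within $\varepsilon/4$ in time $2^{\gamma W}$ times a polynomial. With probability at least $4/5$, the resulting partition has value at least $\mathrm{opt}_{\max}-\varepsilon T/2\ge(1-\varepsilon)\,\mathrm{opt}_{\max}$. So (2) fails. □

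We do not know whether the corresponding lower bound for the minimization version also implies Gap-ETH.

## 6. An $O(\sqrt{\rho\log\rho})$-approximation algorithm for bounded local ratio

It remains to match Theorem 3.6. We use the semidefinite relaxation of [7] and round it by Gaussian thresholds, in the style of [8].

**Algorithm 2.** THRESHOLD

1. Find unit vectors $z_v$ with inner products $c_{uv}\ge0$ that minimize
$$S=\sum_{e:\,a(e)>b(e)}(a(e)-b(e))(1-c_e)+\sum_{e:\,b(e)>a(e)}(b(e)-a(e))\,c_e.$$
2. Put $\mu=1/\rho$, and define $t$ by $\Pr[X\ge t]=\mu$.
3. While some element is unclustered, draw a standard Gaussian vector $\mathbf g$, and form a cluster from all unclustered $v$ with $\mathbf g\cdot z_v\ge t$.

**Theorem 6.1.** *For every fixed $\rho\ge2$, Algorithm 2 runs in expected polynomial time. On instances of local ratio at most $\rho$, its expected cost is $O(\sqrt{\rho\log\rho})\cdot\mathrm{opt}_{\min}$, with an absolute implied constant.*

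**Proof.** The expected number of rounds is $O(\rho\log n)$. Let $B=\sum_e\min\{a(e),b(e)\}$ and $D=\sum_e|a(e)-b(e)|$. Then $D\le\rho B$. Assigning orthogonal unit vectors to the optimal clusters shows that $B+S\le\mathrm{opt}_{\min}$. Solving the relaxation only up to an additive error $B$ affects only the constant.

Fix a pair with inner product $c=\cos\theta$, and write $\Gamma=\Gamma_c(\mu)$. The pair is decided in the first round that removes one of its elements, so it is co-clustered with probability $\Gamma/(2\mu-\Gamma)$. We use the classical identity
$$\frac{\partial}{\partial c}\Gamma_c(\mu)=\frac{e^{-t^2/(1+c)}}{2\pi\sqrt{1-c^2}},$$
together with $\Gamma_0(\mu)=\mu^2$ and $\Gamma_1(\mu)=\mu$.

The derivative increases on $[0,1)$, so $\Gamma\le\mu^2+c\mu$. Hence the pair is co-clustered with probability at most $\Gamma/\mu\le\mu+c$.

Integrating the derivative from $c$ to 1 gives $\mu-\Gamma\le\theta e^{-t^2/2}/(2\pi)$. Moreover, $e^{-t^2/2}=O((1+t)\mu)$, $t\le\sqrt{2\ln\rho}$ and $\theta=O(\sqrt{1-c})$. Hence the pair is separated with probability at most
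$$2(\mu-\Gamma)/\mu=O\bigl(\sqrt{(1-c)\log\rho}\bigr).$$

By the Cauchy–Schwarz inequality, the expected cost is at most
$$B+S+D/\rho+O\bigl(\sqrt{DS\log\rho}\bigr).$$
The theorem follows from $D/\rho\le B$ and $\sqrt{DS}\le\sqrt\rho\,(B+S)/2$. □
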